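\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\neigh}{\mathcal{N}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\lopt}{l_{\textup{opt}}}

\title{Short proofs for the detection of Gaussian signals\\ by hexagonal sensor networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives short, self-contained proofs of the three results of Frasca, Mason and Piccoli on the identification of an isotropic Gaussian field by a hexagonal sensor network. First, the exact measurements of a node and its three neighbors determine the field. Second, for independent measurement errors of equal variance, the spacing which minimizes the first order variance of the estimated width obeys explicit bounds. We read both bounds off one identity, and the upper bound that we obtain is sharp and independent of the center of the field. Finally, their fusion algorithm reaches consensus on every finite connected graph, from positive initial variances. This follows from a single step of the algorithm at a suitable limit point.
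\end{abstract}

\section{Introduction}
We return to a distributed estimation problem posed by Frasca, Mason and Piccoli~\cite{FMP}. Sensors placed at the vertices of a hexagonal tessellation sample a Gaussian field, which may represent a fire or a leak. Each sensor infers the parameters of the field from nearby samples, and the network then merges these inferences. The analysis in \cite{FMP} consists of three propositions, on local identification, on optimal spacing, and on the convergence of the fusion algorithm. Since none of them is singled out as the main theorem, our objective is to prove all three, at full strength and by simpler means.

Both Gaussian fitting and consensus have a large literature. Taking logarithms to make a Gaussian fit linear is a standard device: see \cite{Caruana} for spectra, and \cite{Andersson,AG} for planar images.

On consensus, three lines of work are close to ours. The first is the set-valued Lyapunov theory of Moreau~\cite{Moreau}, to which \cite{FMP} delegates its convergence proof. The second is the direct method of \cite{Tsitsiklis,BHOT}: one bounds the weights from below, propagates the bound along paths, and shows that the range of the values contracts over each block of steps. The third is the compactness method of Krause~\cite{Krause} and of Lorenz and Lorenz~\cite{LL}, for continuous maps which strictly shrink the convex hull of the values. On a sparse graph it is applied to an iterate of the update map; see also Pasteczka~\cite{Pasteczka}.

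Our convergence proof is a shortcut within the third method. Its ingredients, the invariance of limit sets~\cite{LaSalle} and the discrete maximum principle, are classical. By choosing a limit point at which the fewest nodes attain the maximum, we need neither an iterate of the map nor a contraction estimate. For the spacing bounds, the only earlier proof that we know is the one in \cite{FMP}.

\subsection{Problem statement}
The unknown field is
\begin{equation}\label{eq:F}
F(p)=C_1e^{-|p-m|^2/C_2},\qquad p\in\R^2,
\end{equation}
with amplitude $C_1>0$, width parameter $C_2>0$ and center $m=(m_1,m_2)\in\R^2$. The procedure of \cite{FMP} has two phases.
\begin{enumerate}
\item[1)] Every inner node computes $C_1,C_2,m$ from its own sample of $F$ and those of its neighbors.
\item[2)] The inner nodes repeatedly average their estimates, giving more weight to those of smaller presumed variance.
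\end{enumerate}
One has to show that the first phase is well posed, locate the spacing at which its estimate of $C_2$ is least sensitive to noise, and show that the second phase converges.

\subsection{Statement of contributions and outline}
Section~\ref{sec:network} fixes the geometry. In Section~\ref{sec:estimation} we reduce local identification \cite[Proposition~3.1]{FMP} to affine interpolation on a triangle. The gain here is modest, as the original elimination is already short. The gain is largest for the spacing bounds \cite[Proposition~3.4]{FMP}. Their original proof solves three quadratic inequalities and a quartic one, and then estimates the roots. We replace all this by the convexity of one function, and obtain a better bound. In Section~\ref{sec:fusion} we prove convergence on connected graphs \cite[Proposition~4.1]{FMP}, and Section~\ref{sec:conclusion} concludes. The proofs use only elementary calculus and the Bolzano--Weierstrass theorem, and no result from the works cited above.

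\section{Network design: hexagonal tessellation}\label{sec:network}
The network is a finite portion of the regular hexagonal tessellation with edge length $l>0$. A node is \emph{inner} if it has three neighbors. Given an inner node, we label it $1$ and choose coordinates in which it is the origin and its neighbors $j=2,3,4$ are the points $lv_j$, where
\[
v_2=(0,1),\qquad v_3=\Big(-\frac{\sqrt3}{2},-\frac12\Big),\qquad v_4=\Big(\frac{\sqrt3}{2},-\frac12\Big).
\]
Two features of this configuration matter.
\begin{enumerate}
\item \emph{Equal distances.} Since $|v_j|=1$, the neighbors lie on a circle about the node.
\item \emph{Balance.} Since $v_2+v_3+v_4=0$, they form a triangle whose centroid is the node.
\end{enumerate}

\section{Estimation}\label{sec:estimation}
Local identification rests on the observation that, on a circle, $\log F$ coincides with an affine function.

\begin{proposition}[Identification]\label{prop:inversion}
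Let $\mu_1,\dots,\mu_4>0$. A field \eqref{eq:F} with $F(0)=\mu_1$ and $F(lv_j)=\mu_j$ for $j=2,3,4$ exists if and only if $\mu_2\mu_3\mu_4<\mu_1^3$. It is then unique, with
\begin{align*}
C_2&=\frac{3l^2}{\log\frac{\mu_1^3}{\mu_2\mu_3\mu_4}}, &
C_1&=\mu_1e^{|m|^2/C_2},\\
m_1&=\frac{C_2}{2\sqrt3\,l}\log\frac{\mu_4}{\mu_3}, &
m_2&=\frac{C_2}{6l}\log\frac{\mu_2^2}{\mu_3\mu_4}.
\end{align*}
\end{proposition}

\begin{proof}
For $|p|=l$ we have
\begin{equation}\label{eq:affine}
F(p)=F(0)e^{g(p)},\qquad\text{where}\quad g(p)=\frac{2\langle m,p\rangle-l^2}{C_2}.
\end{equation}
The pairs $(C_2,m)$ correspond bijectively to the affine functions $g$ on $\R^2$ with $g(0)<0$, through $C_2=-l^2/g(0)$ and $m=\frac12C_2\nabla g$. The first measurement fixes $C_1$ as stated, and the others prescribe the values $g_j=\log(\mu_j/\mu_1)$ of $g$ at the vertices $lv_j$ of a triangle. Exactly one affine function has these values. Its value at the centroid, and its slopes along the base and the altitude, are
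\[
g(0)=\frac{g_2+g_3+g_4}{3},\qquad
\partial_1g=\frac{g_4-g_3}{\sqrt3\,l},\qquad
\partial_2g=\frac{g_2-(g_3+g_4)/2}{3l/2}.
\]
These give the formulas, and $g(0)<0$ means $\mu_2\mu_3\mu_4<\mu_1^3$.
\end{proof}

\subsection{Estimation errors}
Suppose that the true values $\mu_i$ are perturbed by independent errors $\Delta_i$ with mean zero and variance $\sigma^2>0$. Differentiating the formula for $C_2$, we find the first order error
\[
\frac{C_2^2}{3l^2}\Big(\frac{\Delta_2}{\mu_2}+\frac{\Delta_3}{\mu_3}+\frac{\Delta_4}{\mu_4}-\frac{3\Delta_1}{\mu_1}\Big).
\]
By \eqref{eq:affine}, its variance is
\begin{equation}\label{eq:S}
S(l)=\frac{\sigma^2C_2^4}{9\mu_1^2\,l^4}\Big(9+\sum_{j=2}^4e^{(2l^2-4l\langle m,v_j\rangle)/C_2}\Big),
\end{equation}
where $\mu_1=C_1e^{-|m|^2/C_2}$ does not depend on $l$. This is the function $S(l;C_2)$ of \cite{FMP}. (Its prefactor is printed there with $|m|$ in place of $|m|^2$, which has no effect on the minimization in $l$.)

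\subsection{Optimal spacing}
We now minimize \eqref{eq:S} over $l>0$. The function $l^2-3e^{-2l^2}$ is strictly increasing for $l\ge0$, is negative at $0$, and exceeds $1$ at $\sqrt2$. Hence the equation
\[
\lambda^2-3e^{-2\lambda^2}=1
\]
has a unique positive root $\lambda$, and $\lambda<\sqrt2$. Evaluating the left-hand side gives $1.11691<\lambda<1.116915$.

\begin{proposition}[Spacing]\label{prop:spacing}
The variance \eqref{eq:S} attains its minimum on $l>0$, and every minimizer $\lopt$ satisfies
\[
\sqrt{C_2}-|m|<\lopt\le\lambda\sqrt{C_2},
\]
with equality on the right when $m=0$. In particular, $\lopt<\sqrt{2C_2}+|m|$, which is the upper bound of \cite{FMP}.
\end{proposition}

\begin{proof}
Measuring $l$ and $m$ in units of $\sqrt{C_2}$, we may take $C_2=1$. Then $S$ is a positive constant times
\[
l^{-4}\big(9+e^{2l^2}H(l)\big),\qquad\text{where}\quad H(l)=\sum_{j=2}^4e^{-4l\langle m,v_j\rangle}.
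\]
The function $H$ is convex, $H(0)=3$, and $H'(0)=0$ because the $v_j$ sum to zero. Thus, for $l>0$,
\[
H\ge3,\qquad 0\le H'\le4|m|H,
\]
the last inequality holding term by term. In particular $S\to\infty$ as $l\to0$ and as $l\to\infty$, so the minimum is attained. At a minimizer, the equation $S'(l)=0$ reads
\begin{equation}\label{eq:critical}
l^2+\frac{lH'}{4H}=1+\frac{9e^{-2l^2}}{H}.
\end{equation}
Therefore
\begin{equation}\label{eq:both}
1-|m|\,l<l^2\le1+3e^{-2l^2}.
\end{equation}
The left inequality gives $(l+|m|)^2>1$, and the right one gives $l\le\lambda$. If $m=0$, then $H\equiv3$, and \eqref{eq:critical} gives $l=\lambda$.
\end{proof}

The same identity confirms, for the variance \eqref{eq:S}, the numerical observation of \cite{FMP} that $\lopt\to0$ as $|m|\to\infty$. This complement is not used elsewhere, and we leave its verification to the Appendix.

\begin{proposition}[Distant center]\label{prop:far}
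If $m\ne0$, every minimizer of \eqref{eq:S} satisfies
\[
\frac{C_2}{|m|+\lambda\sqrt{C_2}}<\lopt<\frac{9C_2}{|m|}.
\]
\end{proposition}

\section{Fusion by consensus}\label{sec:fusion}
Let $\G$ be an undirected graph on $\{1,\dots,N\}$, for instance the graph of the inner nodes, and let $\neigh_i$ consist of $i$ and its neighbors. Node $i$ starts from an estimate $x_i(0)\in\R$ of one parameter and a presumed variance $s_i(0)>0$. The algorithm of \cite{FMP} is
\begin{equation}\label{eq:fusion}
x(t+1)=P(s(t))\,x(t),\qquad s(t+1)=M(s(t))\,s(t),
\end{equation}
where, for $j\in\neigh_i$,
\[
P_{ij}(s)=\frac{s_j^{-1}}{\sum_{k\in\neigh_i}s_k^{-1}},\qquad
M_{ij}(s)=\frac{s_j^{-2}}{\sum_{k\in\neigh_i}s_k^{-2}},
\]
and all other entries vanish. We write $z=(x,s)$ and abbreviate \eqref{eq:fusion} as $z(t+1)=T(z(t))$. The map $T$ is continuous on $\R^N\times\R_{>0}^N$, and it replaces each $x_i$ and each $s_i$ by an average over $\neigh_i$ with positive weights. Nothing else about $T$ will be used.

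\begin{proposition}[Convergence]\label{prop:consensus}
If $\G$ is connected, then for every $x(0)\in\R^N$ and $s(0)\in\R^N_{>0}$ there are numbers $x^*,s^*$ such that the solution of \eqref{eq:fusion} satisfies $x(t)\to x^*\1$ and $s(t)\to s^*\1$, where $\1=(1,\dots,1)^{\top}$.
\end{proposition}

\begin{proof}
Averaging keeps the entries of $x$ and of $s$ between their initial extremes, so $z(t)$ stays in a compact subset of the domain of $T$. The set $\Omega$ of its limit points is therefore nonempty, and $T(\Omega)\subseteq\Omega$ by continuity. Let $y$ stand for either $x$ or $s$. The sequence $\max_iy_i(t)$ is nonincreasing, with some limit $y^*$, so $\max_iy_i=y^*$ at every point of $\Omega$.

Choose $z\in\Omega$ for which the nonempty set $A(z)=\{i:y_i=y^*\}$ has the fewest elements. An average, with positive weights, of numbers not exceeding $y^*$ equals $y^*$ only if they all do. Hence
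\begin{equation}\label{eq:max}
i\in A(T(z))\quad\Longrightarrow\quad i\in\neigh_i\subseteq A(z).
\end{equation}
So $A(T(z))\subseteq A(z)$, and the two sets are equal by minimality. Now \eqref{eq:max} says that $A(z)$ contains the neighbors of all its elements. As $\G$ is connected, $A(z)$ contains all $N$ nodes, and by minimality the same holds at every point of $\Omega$. Thus $y^*\1$ is the only limit point of the bounded sequence $y(t)$.
\end{proof}

\begin{remark}[Rate of convergence]
Like the statement in \cite{FMP}, this argument is qualitative. A geometric rate can be obtained from the path estimates of \cite{Tsitsiklis,BHOT}.
\end{remark}

\section{Conclusion and open problems}\label{sec:conclusion}
Each proposition of \cite{FMP} follows from one elementary fact. For identification, an affine function is determined by its values at the vertices of a triangle. For spacing, a convex function is nondecreasing to the right of a critical point. For fusion, a nonempty set of nodes closed under taking neighbors fills a connected graph. We close with two questions which these arguments do not answer.
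\begin{enumerate}
\item Proposition~\ref{prop:spacing}, like its counterpart in \cite{FMP}, concerns the estimate of $C_2$ only. What are the corresponding bounds for the estimates of $C_1$ and $m$?
\item How far can $x^*$ be from the average of the $x_i(0)$ with weights proportional to $1/s_i(0)$, in terms of the graph and the initial data?
\end{enumerate}

\appendix
\section{Proof of Proposition~\ref{prop:far}}
Take $C_2=1$ as before, and let $l$ be a minimizer. By \eqref{eq:both} and $l\le\lambda$,
\[
1<l(|m|+l)\le l(|m|+\lambda),
\]
which is the lower bound. For the upper bound, one of the vectors $-v_j$ makes an angle of at most $\pi/3$ with $m$, so $H(l)\ge e^{2l|m|}$. Moreover $\log H$ is convex, since $(H')^2\le HH''$ by the Cauchy--Schwarz inequality. Using \eqref{eq:critical} and $H\ge3$ in the last step, we get
\[
2l|m|-\log3\le\log H(l)-\log H(0)\le\frac{lH'(l)}{H(l)}<16.
\]
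Since $\log3<2$, it follows that $l|m|<9$.\qed

\end{document}
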